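\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\tr}{\mathrm{tr}}

\title{A Derivative-Free Proof of Double Robustness for the Controlled
Direct Effect with Unmeasured Mediator--Outcome Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A controlled direct effect (CDE) can be estimated under unmeasured
mediator--outcome confounding by using instruments for the mediator.
Orihara et al.\ (2024) gave an estimator that is $\sqrt n$-consistent when
one of two working models is correct, and asymptotically normal when both
are. We give a short proof of this theorem. A single product identity
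supplies both the unbiasedness of the estimating equation and its
insensitivity to the working models. The rate then follows from a Lipschitz
bound, and the normal limit from rounding the nuisance estimator to a grid.
The proof uses no Taylor expansion, Donsker theorem, or sample splitting,
and it covers nondifferentiable working models. The same Lipschitz bound
yields the accompanying model selection result, under a separation
condition that is necessary apart from ties.

\vspace{0.5cm}
\noindent
{\bf Keywords}: discretization, double robustness, instrumental variable,
model selection, structural mean model

\section{Introduction}
Mediation analysis asks how an exposure produces its effect on an outcome.
One of its basic estimands is CDE, the average effect of the exposure when
the mediator is held at a chosen level (VanderWeele, 2015). Randomizing the
exposure does not identify CDE, because the mediator and the outcome may
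still have unmeasured common causes.

Structural mean models (Robins, 1994) offer one way around this problem,
and related ideas were applied to mediation by Ten Have et al.\ (2007) and
Zheng and Zhou (2015). Orihara et al.\ (2024) combined such a model with
instrumental variables (IVs) for the mediator. Their main result,
Theorem~1, states that the resulting estimator is doubly robust. When both
working models are correct, it also gives a normal limit whose variance is
unaffected by their estimation. Their Theorem~2 concerns model selection.
For closely related doubly robust IV estimators, see Okui et al.\ (2012)
and Vansteelandt and Didelez (2015).

Two methods of proof are standard for such results. The first expands the
estimating equation in its parameters, controls the Jacobians by a uniform
law of large numbers, and checks that each nuisance Jacobian has mean zero
(Newey and McFadden, 1994; see Zhou, 2020, for expansions of CDE
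estimators). The second writes the bias as a product of nuisance errors
and treats the remaining empirical process separately (Kennedy, 2022). It
usually invokes either a Donsker theorem, which rests on entropy bounds and
chaining, or cross-fitting, which changes the estimator (Chernozhukov et
al., 2018).

In this manuscript, we retain the product from the second method and
replace its empirical process theory by a variance bound. A
$\sqrt n$-consistent nuisance estimator, rounded to a grid of mesh
$\delta/\sqrt n$, takes one of a bounded number of deterministic values
with high probability. It therefore suffices to study deterministic
values, for which the summands are independent. The rounding occurs only in
the proof, so the estimator is unchanged.

Both ingredients are classical. The product form of the bias is familiar
from the works just cited, and rounding is Le Cam's discretization device
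(van der Vaart, 1998, Section~5.7). The closest argument we know is the
finite covering in the proof of Theorem~2.3 of van der Vaart and Wellner
(2007). That theorem assumes convergence at deterministic local values and
leaves the bias to be handled separately. Our contribution is a complete
elementary proof for the present estimator, with only a first moment for
the Lipschitz constant. None of these earlier theorems is used in it.

One qualification is needed. Orihara et al.\ (2024) place their regularity
conditions {\bf C.1}--{\bf C.8} and their proofs in a supplemental file
that was not available to us, so we cannot make an item-by-item comparison.
We prove every conclusion of their Theorem~1 under three explicit
conditions, and we verify that the usual conditions for smooth two-step
estimation imply these three.

Section~2 fixes the setting, Sections~3 and~4 state the results, and
Section~5 discusses their scope. The regularity conditions are in
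Appendix~A and the proofs are in Appendix~B.

\section{Preliminaries}
We work in the setting of Orihara et al.\ (2024). The exposure is
$A\in\{0,1\}$, and the mediator $M$ takes values in a finite set containing
$0$. The measured and unmeasured confounders are $X$ and $U$, and the IVs
are $Z\in\mathbb R^L$. The potential outcomes $Y_{am}$ are real and
integrable, and $Y=Y_{AM}$. We observe $n$ i.i.d.\ copies of $(A,M,X,Z,Y)$.
We write $\Pn$ for the sample mean, $|\cdot|$ for the Euclidean norm of a
vector or matrix, and $v^{\otimes2}=vv^\top$.

\begin{assu}[Conditional independence]\label{assu1}
For all $a$ and $m$,
\begin{gather}
Y_{am}\indep M\mid A,X,U,\qquad Y_{am}\indep A\mid X,U,\label{ind1}\\
U\indep Z\mid X,\qquad Y_{am}\indep Z\mid A,M,X,U,\label{ind2}\\
A\indep U\mid X,\qquad A\indep Z\mid X,U.\label{ind3}
\end{gather}
\end{assu}

\begin{assu}[Structural mean model]\label{assu2}
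For a known function $\tau=\tau(A,M,X)\in\mathbb R^L$ and some
$\xi^0\in\mathbb R^L$,
\[
\E[Y-Y_{00}\mid A,M,X,U]=\tau^\top\xi^0 .
\]
\end{assu}
\noindent
The absence of $U$ on the right expresses the no additive interaction
assumption of Orihara et al.\ (2024). With the model imposed at every level
$(a,m)$, CDE is
\[
\E[Y_{1m}-Y_{0m}]=\E[\tau(1,m,X)-\tau(0,m,X)]^\top\xi^0,
\]
so the task is to estimate $\xi^0$.

\section{Estimator and Double Robustness}
\subsection{Working Models}
Put $e^0=\E[A\mid X]$ and $\varphi^0=\E[Y_{00}\mid X]$. The first step of
the procedure fits a propensity score model $\mathcal M^e$ and a baseline
outcome model $\mathcal M^\varphi$, written
\[
e_\alpha=e(X;\alpha),\qquad \varphi_\zeta=\varphi(X;\zeta),\qquad
\eta=(\alpha,\zeta)\in\mathbb R^q .
\]
Let $\hat\eta=(\hat\alpha,\hat\zeta)$ be the fitted parameter and
$\eta^*=(\alpha^*,\zeta^*)$ its probability limit. Orihara et al.\ (2024)
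suggest maximum likelihood for $\alpha$, and use least squares among
subjects with $A=0$ and $M=0$ for $\zeta$. We allow any
$\sqrt n$-consistent estimators.

As in their paper, $\mathcal M^e$ is \emph{correct} if $e_{\alpha^*}=e^0$,
and $\mathcal M^\varphi$ is \emph{correct} if
$\varphi_{\zeta^*}=\E[Y_{00}\mid X,U]$, almost surely in each case. The
latter implies $\varphi_{\zeta^*}=\varphi^0$.

\subsection{Double Robustness of the Estimator}
The second step defines $\hat\xi$ as the solution of the linear equation
\begin{equation}\label{ee}
\Pn\left[(A-e_{\hat\alpha})Z(Y-\tau^\top\xi-\varphi_{\hat\zeta})\right]=0,
\end{equation}
with an arbitrary value if there is no unique solution. Define
\begin{gather*}
R=Y-\tau^\top\xi^0,\qquad \psi(\eta)=(A-e_\alpha)Z(R-\varphi_\zeta),\\
\Sigma=\E\left[\psi(\eta^*)^{\otimes2}\right],\qquad
\Gamma=-\E\left[(A-e_{\alpha^*})Z\tau^\top\right].
\end{gather*}

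\begin{theo}[cf.\ Orihara et al., 2024, Theorem 1]\label{te1}
Let Assumptions \ref{assu1} and \ref{assu2} and conditions
{\bf R.1}--{\bf R.3} of Appendix~A hold. If at least one of $\mathcal M^e$
and $\mathcal M^\varphi$ is correct, then $\hat\xi-\xi^0=O_p(n^{-1/2})$.
If both are correct, then
\[
\sqrt n(\hat\xi-\xi^0)\stackrel{L}{\to}
N\left(0,\Gamma^{-1}\Sigma(\Gamma^\top)^{-1}\right).
\]
\end{theo}
\noindent
The proof occupies Appendices B.1 and B.2. It rests on the identity
\[
\E[\psi(\eta)\mid X,Z]=Z(e^0-e_\alpha)(\varphi^0-\varphi_\zeta).
\]
One correct model makes the right side zero at $\eta^*$, which gives the
rate. Two correct models make it of order $1/n$ at distance $n^{-1/2}$ from
$\eta^*$, which gives the limit distribution.

\section{Model Selection for CDE}
\subsection{The GIC-based Criterion}
Let $\mathcal A$ be a family of subsets of $\{1,\dots,L\}$ that contains
the true model $J^0=\{j:\xi^0_j\ne0\}$. For $J\in\mathcal A$, let $G_J$
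consist of the columns of the identity matrix indexed by $J$. The estimator
$\hat\xi_J$ solves (\ref{ee}) with $\xi$ replaced by $G_J\xi_J$ and $Z$ by
$W_JZ$. Here $W_J$ is any fixed $|J|\times L$ matrix that chooses the
instruments, for example $G_J^\top$. Put
\[
\xi_J^*=(W_J\Gamma G_J)^{-1}W_J\Gamma\xi^0,\qquad
d_J=G_J\xi_J^*-\xi^0,\qquad
H=\E\left[(A-e_{\alpha^*})\tau^{\otimes2}\right].
\]

Building on Nishii (1984), Taguri et al.\ (2014), and Wallace et al.\
(2019), Orihara et al.\ (2024) select a minimizer $\hat J$ of the
generalized information criterion (GIC)
\begin{gather*}
QGIC(J)=-2Q(G_J\hat\xi_J)+\lambda_n\hat t_J,\\
Q(\xi)=n\Pn\left[(A-e_{\hat\alpha})
\left\{\xi^\top\tau\,(Y-\varphi_{\hat\zeta})
-\tfrac12(\xi^\top\tau)^2\right\}\right],
\end{gather*}
where $\lambda_n\to\infty$ and $\lambda_n/n\to0$. The penalty $\hat t_J$
estimates $t_J=\tr(\tilde\Sigma_J\tilde\Gamma_J^{-1})$, with
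\[
\tilde\Sigma_J=\E\left[(A-e_{\alpha^*})^2(G_J^\top\tau)^{\otimes2}
(Y-\tau^\top G_J\xi_J^*-\varphi_{\zeta^*})^2\right],\qquad
\tilde\Gamma_J=-G_J^\top HG_J .
\]

\subsection{Model Selection Consistency}
For $J\in\mathcal A\setminus\{J^0\}$, define the gap
\[
\gamma_J=
\begin{cases}
t_J-t_{J^0},& J\supsetneq J^0,\\
d_J^\top Hd_J,& J\not\supseteq J^0 .
\end{cases}
\]

\begin{theo}[cf.\ Orihara et al., 2024, Theorem 2]\label{te2}
Let Assumptions \ref{assu1} and \ref{assu2} and conditions
{\bf R.1}--{\bf R.4} of Appendix~A hold, and let $\mathcal M^\varphi$ be
correct. If every gap is positive, then $\Pr(\hat J=J^0)\to1$. If some gap
is negative, then $\Pr(\hat J=J^0)\to0$.
\end{theo}
\noindent
Appendix B.3 contains the proof. The second assertion shows that any
conditions ensuring consistency must exclude negative gaps. We make no
claim when the smallest gap is zero.

The gaps have known signs when $H$ and
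$S=\E[(A-e_{\alpha^*})^2\tau^{\otimes2}(R-\varphi_{\zeta^*})^2]$ are
positive definite. If $J\not\supseteq J^0$, then $d_J\neq0$, so
$\gamma_J>0$. If $J\supseteq J^0$, then $d_J=0$ and
\[
-t_J=\tr\left(H^{-1/2}SH^{-1/2}\Pi_J\right),
\]
where $\Pi_J$ is the orthogonal projection onto the column space of
$H^{1/2}G_J$. This trace increases strictly with $J$. In this case,
therefore, the sign of $\tilde\Gamma_J$, which we have taken from the arXiv
version of their paper, has to be reversed to penalize larger models. All
gaps are then positive. Theorem~\ref{te2} holds for either sign convention,
since the only property of the penalty used in its proof is
$\hat t_J\to_p t_J$.

\section{Discussions and Conclusions}
We have derived the main theorem of Orihara et al.\ (2024) from one
conditional mean identity, one Lipschitz bound, and a rounding step. The
two cases of double robustness are treated together, and no separate
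orthogonality calculation is needed.

The proof also extends the theorem. The working models may have kinks, as
truncated propensity scores and linear splines with estimated knots do. The
first-step estimators need neither an influence function nor a limit
distribution. Moreover, correctness of $\mathcal M^\varphi$ enters
Theorem~\ref{te1} only through $\varphi_{\zeta^*}=\E[Y_{00}\mid X]$, which
allows the baseline mean to depend on $U$. This remains a condition on the
limit $\zeta^*$, and least squares among subjects with $A=0$ and $M=0$ need
not satisfy it when $U$ affects the mediator.

The rounding step relies on a finite-dimensional nuisance parameter
estimated at the $\sqrt n$ rate. It does not cover slower nonparametric
fits, for which cross-fitting remains the natural approach.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}\small
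\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C.,
Newey, W., and Robins, J. (2018). Double/debiased machine learning for
treatment and structural parameters. \emph{Econometrics Journal}, 21,
C1--C68.
\item Kennedy, E. H. (2022). Semiparametric doubly robust targeted double
machine learning: a review. arXiv:2203.06469.
\item Newey, W. K., and McFadden, D. (1994). Large sample estimation and
hypothesis testing. \emph{Handbook of Econometrics}, 4, 2111--2245.
\item Nishii, R. (1984). Asymptotic properties of criteria for selection of
variables in multiple regression. \emph{Annals of Statistics}, 12, 758--765.
\item Okui, R., Small, D. S., Tan, Z., and Robins, J. M. (2012). Doubly
robust instrumental variable regression. \emph{Statistica Sinica}, 22,
173--205.
\item Orihara, S., Imori, S., Morikawa, K., Goto, A., and Taguri, M. (2024).
Robust estimation and model selection for the controlled directed effect
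with unmeasured mediator--outcome confounders. arXiv:2410.21832.
\item Robins, J. M. (1994). Correcting for non-compliance in randomized
trials using structural nested mean models. \emph{Communications in
Statistics: Theory and Methods}, 23, 2379--2412.
\item Taguri, M., Matsuyama, Y., and Ohashi, Y. (2014). Model selection
criterion for causal parameters in structural mean models based on a
quasi-likelihood. \emph{Biometrics}, 70, 721--730.
\item Ten Have, T. R., Joffe, M. M., Lynch, K. G., Brown, G. K., Maisto,
S. A., and Beck, A. T. (2007). Causal mediation analyses with rank
preserving models. \emph{Biometrics}, 63, 926--934.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item van der Vaart, A. W., and Wellner, J. A. (2007). Empirical processes
indexed by estimated functions. \emph{IMS Lecture Notes--Monograph Series},
55, 234--252.
\item VanderWeele, T. J. (2015). \emph{Explanation in Causal Inference}.
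Oxford University Press.
\item Vansteelandt, S., and Didelez, V. (2015). Robustness and efficiency of
covariate adjusted linear instrumental variable estimators.
arXiv:1510.01770.
\item Wallace, M. P., Moodie, E. E. M., and Stephens, D. A. (2019). Model
selection for G-estimation of dynamic treatment regimes. \emph{Biometrics},
75, 1205--1215.
\item Zheng, C., and Zhou, X.-H. (2015). Causal mediation analysis in the
multilevel intervention and multicomponent mediator case. \emph{Journal of
the Royal Statistical Society, Series B}, 77, 581--615.
\item Zhou, X. (2020). Some doubly and multiply robust estimators of
controlled direct effects. arXiv:2011.09569.
\end{list}

\appendix
\section{Regularity Conditions}
Fix a closed ball $B$ of positive radius, centered at $\eta^*$ and
contained in the parameter space. We call a function $g(\eta)$ of one
observation \emph{regular} if $g(\eta^*)$ is integrable and there is a
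function $K$ of that observation such that
\[
|g(\eta)-g(\eta')|\le K|\eta-\eta'|\quad(\eta,\eta'\in B),
\qquad \E K<\infty .
\]
\begin{description}
\item[R.1] $\hat\eta-\eta^*=O_p(n^{-1/2})$.
\item[R.2] $\psi(\eta)$ and $(A-e_\alpha)Z\tau^\top$ are regular. Also,
$e_\alpha$ and $\varphi_\zeta$ are Lipschitz on $B$, with finite constants
that may depend on $X$.
\item[R.3] $\Sigma$ is finite and $\Gamma$ is nonsingular.
\item[R.4] (Only for Theorem \ref{te2}.)
$(A-e_\alpha)\tau(R-\varphi_\zeta)$ and $(A-e_\alpha)\tau^{\otimes2}$ are
regular, and the former is square integrable at $\eta^*$. For each
$J\in\mathcal A$, the matrices $W_J\Gamma G_J$ and $\tilde\Gamma_J$ are
nonsingular, $\tilde\Sigma_J$ is finite, and $\hat t_J\to_p t_J$.
\end{description}

Condition {\bf R.3} says that the variance in Theorem~\ref{te1} is defined.
We now check that the usual smoothness conditions (Newey and McFadden,
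1994, Sections 3 and 6) imply {\bf R.1} and {\bf R.2}. This check serves
only to compare hypotheses.

For {\bf R.1}, the usual assumption is that $\hat\eta$ is a consistent root
of $\Pn s(\eta)=0$, where $s(\eta^*)$ has mean zero and finite variance, the
Jacobian $\dot s$ is continuous and bounded near $\eta^*$ by an integrable
variable, and $D=\E\dot s(\eta^*)$ is nonsingular. Dominated convergence
gives $\E\sup_{|\eta-\eta^*|\le\delta}|\dot s(\eta)-\dot s(\eta^*)|\to0$ as
$\delta\to0$. Hence $0=\Pn s(\eta^*)+\{D+o_p(1)\}(\hat\eta-\eta^*)$, and
{\bf R.1} follows.

For {\bf R.2}, the usual assumption is that the working models are
continuously differentiable and that the Jacobian of
$f(\xi,\eta)=(A-e_\alpha)Z(Y-\tau^\top\xi-\varphi_\zeta)$ is bounded near
$(\xi^0,\eta^*)$ by an integrable variable. On a small ball $B$ the working
models are then Lipschitz. By {\bf R.3} and the mean value inequality,
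$f(\xi,\cdot)$ is regular for each $\xi$ near $\xi^0$. Now
$\psi=f(\xi^0,\cdot)$, and column $j$ of $(A-e_\alpha)Z\tau^\top$ equals
$\{f(\xi^0,\eta)-f(\xi^0+cu_j,\eta)\}/c$, where $u_j$ is the $j$th unit
vector and $c>0$ is small. This gives {\bf R.2}.

\section{Proofs}
\subsection{The Product Identity}
\begin{lemm}\label{le1}
Under Assumptions \ref{assu1} and \ref{assu2},
\begin{equation}\label{mean}
\E[R\mid A,M,X,Z,U]=\E[Y_{00}\mid X,U],
\end{equation}
and, whenever $\psi(\eta)$ is integrable,
\begin{equation}\label{prod}
\E[\psi(\eta)\mid X,Z]=Z(e^0-e_\alpha)(\varphi^0-\varphi_\zeta).
\end{equation}
\end{lemm}

\begin{proof}
By the second part of (\ref{ind2}), we may drop $Z$ from the conditioning
for each $Y_{am}$, and hence for $Y=\sum_{a,m}{\rm I}\{A=a,M=m\}Y_{am}$.
Assumption~\ref{assu2} then turns the left side of (\ref{mean}) into
$\E[Y_{00}\mid A,M,X,U]$, and (\ref{ind1}) removes $M$ and then $A$.

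By (\ref{ind3}) and the first part of (\ref{ind2}), the variables $A$, $Z$,
and $U$ are mutually independent given $X$. Thus
$\E[R\mid A,X,Z]=\varphi^0$ and $\E[A\mid X,Z]=e^0$. Conditioning
$\psi(\eta)$ on $(A,X,Z)$ and then on $(X,Z)$ gives (\ref{prod}).
\end{proof}

\subsection{Proof of Theorem \ref{te1}}
Every parameter value used below is within $O_p(n^{-1/2})$ of $\eta^*$. It
therefore lies in $B$ with probability tending to one, and we argue on that
event.

\paragraph{The rate.}
For every regular $g$, condition {\bf R.1} gives
\begin{equation}\label{lip}
|\Pn g(\hat\eta)-\Pn g(\eta^*)|\le|\hat\eta-\eta^*|\,\Pn K=O_p(n^{-1/2}).
\end{equation}
In particular,
$\Gamma_n:=-\Pn[(A-e_{\hat\alpha})Z\tau^\top]\to_p\Gamma$. So, with
probability tending to one, (\ref{ee}) reads
\begin{equation}\label{lin}
\hat\xi-\xi^0=-\Gamma_n^{-1}\Pn\psi(\hat\eta).
\end{equation}
If either working model is correct, then $\E\psi(\eta^*)=0$ by
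(\ref{prod}), and the central limit theorem gives
\begin{equation}\label{clt}
\sqrt n\,\Pn\psi(\eta^*)\stackrel{L}{\to}N(0,\Sigma).
\end{equation}
By (\ref{lip}), $\Pn\psi(\hat\eta)=O_p(n^{-1/2})$, and (\ref{lin}) proves
the first assertion.

\paragraph{The limit distribution.}
Let both models be correct, let $K$ be the Lipschitz constant of $\psi$,
and put
\[
V_n(h)=\sqrt n\left\{\psi(\eta^*+h/\sqrt n)-\psi(\eta^*)\right\},\qquad
\hat h=\sqrt n(\hat\eta-\eta^*).
\]
By (\ref{lin}), (\ref{clt}), and Slutsky's lemma, it suffices to prove that
$\Pn V_n(\hat h)\to_p0$.

First fix a deterministic $h$, so that $|V_n(h)|\le|h|K$ for large $n$. By
(\ref{prod}) and {\bf R.2}, $\E[V_n(h)\mid X,Z]$ is $\sqrt n\,Z$ times two
factors that are each $O(n^{-1/2})$ almost surely. It therefore tends to
zero, and it is dominated by $|h|\E[K\mid X,Z]$. Hence $\E V_n(h)\to0$.
Split $V_n(h)$ according to whether $K\le n^{1/4}$, and use the variance of
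the bounded part and the first moment of the other part. This gives
\[
\E\left|\Pn V_n(h)-\E V_n(h)\right|
\le|h|\left(n^{-1/4}+2\E\left[K\,{\rm I}\{K>n^{1/4}\}\right]\right)\to0 .
\]
Thus $\Pn V_n(h)\to_p0$ for each fixed $h$.

Now fix $\delta>0$, and obtain $\tilde h$ by rounding each coordinate of
$\hat h$ down to a multiple of $\delta$. Since $\hat h=O_p(1)$, the vector
$\tilde h$ lies in a fixed finite set with probability as close to one as
we wish. A union bound over that set gives $\Pn V_n(\tilde h)\to_p0$.
Consequently,
\[
|\Pn V_n(\hat h)|\le|\Pn V_n(\tilde h)|+|\hat h-\tilde h|\,\Pn K
\le\delta\sqrt q\,\E K+o_p(1).
\]
Since $\delta$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{te2}}
As in Nishii (1984), we compare overfitted models on the scale $\lambda_n$
and the other models on the scale $n$. Put $\hat d_J=G_J\hat\xi_J-\xi^0$.
The equation defining $\hat\xi_J$ is
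$W_J\{\Pn\psi(\hat\eta)+\Gamma_n\hat d_J\}=0$. Since
$\Pn\psi(\hat\eta)=O_p(n^{-1/2})$,
\[
\hat\xi_J=(W_J\Gamma_nG_J)^{-1}W_J\Gamma_n\xi^0+O_p(n^{-1/2}).
\]
Thus $\hat d_J\to_p d_J$. If $J\supseteq J^0$, then
$\xi^0=G_JG_J^\top\xi^0$, so the leading term equals $G_J^\top\xi^0$ and
$\hat d_J=O_p(n^{-1/2})$.

Let $H_n=\Pn[(A-e_{\hat\alpha})\tau^{\otimes2}]$ and
$b_n=\Pn[(A-e_{\hat\alpha})\tau(R-\varphi_{\hat\zeta})]$. By (\ref{mean})
and the correctness of $\mathcal M^\varphi$, the summand of $b_n$ has mean
zero at $\eta^*$. Hence {\bf R.4} and (\ref{lip}) give $b_n=O_p(n^{-1/2})$
and $H_n\to_pH$. Since $Q$ is quadratic,
\[
-2Q(G_J\hat\xi_J)+2Q(\xi^0)
=n\left(\hat d_J^\top H_n\hat d_J-2\hat d_J^\top b_n\right).
\]
The right side is $n\{d_J^\top Hd_J+o_p(1)\}$ for every $J$, and it is
$O_p(1)$ for $J\supseteq J^0$. Using $\lambda_n\to\infty$ and
$\lambda_n/n\to0$, we obtain
\[
QGIC(J)-QGIC(J^0)=
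\begin{cases}
\lambda_n\{\gamma_J+o_p(1)\},& J\supsetneq J^0,\\
n\{\gamma_J+o_p(1)\},& J\not\supseteq J^0 .
\end{cases}
\]
Both assertions follow because $\mathcal A$ is finite. \qed

\end{document}
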